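\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{amsmath}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{pro}{\bf Proposition}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Admissible perturbations of weighted averages]{Admissible perturbations of weighted averages of relaxed projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex set, weighted projections, relaxation, perturbation, Thompson metric}
\subjclass[2020]{Primary 47H09; Secondary 47J26, 90C25}

\begin{abstract}
We determine which changes of the weights and relaxation parameters preserve the convergence of a projection algorithm, whatever the convex sets and the unperturbed steps are. R.~Szwarc showed that summable changes do. The exact class is much larger, and it is governed by the coefficients $\nu_i$ of his convergence theorem. We also bound the distance between the original and the perturbed iterates, uniformly in the number of steps and with the best constant.
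\end{abstract}
\maketitle

\section{Introduction and preliminaries}

A common point of finitely many convex sets can be approximated by applying, one after another, weighted averages of relaxed projections onto these sets. A general account of such algorithms is given in \cite{BB}. Szwarc \cite[Proposition 2]{S} proved that a convergent algorithm remains convergent if its coefficients are changed by a summable sequence. We ask how far the coefficients can really be changed.

If the dimension is finite and the relaxation parameters stay away from $0$ and $2,$ the algorithm converges as soon as every set receives infinite total weight \cite{AC}. In that setting certain adaptive errors in the projections are also allowed \cite{CRZ}. The matter is more delicate when the relaxation parameters approach $2,$ or when the dimension is infinite, where even alternating projections may fail to converge in norm \cite{H}. The comparison principles we know of in this generality, such as \cite[Proposition 2]{S} and \cite[Section 4]{BRZ}, require summable errors.

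We prove three results. First, errors in the coefficients do not accumulate when they are measured in a suitable metric, and the largest deviation they can cause is computed exactly. Next, we give a necessary and sufficient condition for a perturbation to preserve convergence. Finally, we show that for firmly nonexpansive mappings in place of projections the answer is different: it is Kakutani's condition \cite{K} for the equivalence of product measures.

Let $C_1,\ldots,C_N$ be closed convex subsets of a real Hilbert space $H,$ with nonempty intersection $C.$ Let $P_i=P_{C_i}$ be the projection onto $C_i,$ and set $R_i=2P_i-I$ and $R_0=I.$ As in \cite{S}, let $\mathcal B$ consist of all $\beta=(\beta_1,\ldots,\beta_N)$ with $\beta_i\ge0$ and $\sum_{i=1}^N\beta_i\le2.$ We add the coordinate $\beta_0=2-\sum_{i=1}^N\beta_i$ and write
\begin{equation}\label{Q}
Q_\beta=I-\sum_{i=1}^N\beta_i(I-P_i)=\frac12\sum_{i=0}^N\beta_iR_i .
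\end{equation}
The convergence theorem of \cite{S} is stated in terms of the numbers
$$\nu_i(\beta)=\frac{2\beta_i\beta_0}{\beta_i+\beta_0},$$
where $0/0=0.$ We use this formula for $i=0$ too, so that $\nu_0(\beta)=\beta_0.$

The perturbed steps may be only a part of an algorithm, and the following definition takes the other steps into account. An {\em environment} consists of a space $H,$ sets $C_1,\ldots,C_N$ as above, a nonempty closed convex set $F\subset C,$ and nonexpansive mappings $T_n:H\to H$ which fix every point of $F.$ An {\em orbit} of a sequence $\beta^{(n)}\in\mathcal B$ is any sequence
$$x^{(n)}=Q_{\beta^{(n)}}T_n(x^{(n-1)}),\qquad n>m,$$
with arbitrary starting time $m\ge0$ and starting point $x^{(m)}.$ The distance from an orbit to any point of $F$ is nonincreasing. We call $\beta^{(n)}$ {\em successful} in the environment if all its orbits converge in norm to points of $F.$ For $T_n=I$ and $F=C$ this is the hypothesis of \cite[Proposition 2]{S}.

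\medskip
\noindent{\bf Remark.} The main example is the one where each $T_n$ is a finite product of operators (\ref{Q}) for a larger finite family of sets, and $F$ is the intersection of that family. Then the whole process is again an algorithm of the kind studied in \cite{S}.

\medskip
For $\beta,\gamma\in\mathcal B$ and $0\le i\le N$ put
\begin{gather*}
h_i=\bigl(\sqrt{\beta_i}-\sqrt{\gamma_i}\,\bigr)^2,\qquad m_i=\min\{\nu_i(\beta),\nu_i(\gamma)\},\\
\mu_i=\min\{\beta_i,\gamma_i,\beta_0,\gamma_0\}.
\end{gather*}
Note that $\mu_i\le m_i\le2\mu_i.$ For two sequences $\beta^{(n)},\gamma^{(n)}$ these numbers are denoted by $h_i^{(n)},$ $m_i^{(n)}$ and $\mu_i^{(n)}.$

\section{Auxiliary results}

Let $\mathcal B^\circ$ be the set of those $\beta$ for which $\beta_0,\ldots,\beta_N$ are all positive. With $\beta\in\mathcal B^\circ$ we associate the $N\times N$ matrix
$$Z_\beta=\operatorname{diag}\Bigl(\frac2{\beta_1},\ldots,\frac2{\beta_N}\Bigr)-\mathbf 1\mathbf 1^T,\qquad \mathbf 1=(1,\ldots,1)^T.$$
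It is positive definite, because direct multiplication gives
\begin{equation}\label{inv}
2Z_\beta^{-1}=\operatorname{diag}(\beta_1,\ldots,\beta_N)+\beta_0^{-1}\beta\beta^T.
\end{equation}
Define
$$\rho(\beta,\gamma)=\min\{r\ge0\ |\ e^{-r}Z_\beta\le Z_\gamma\le e^rZ_\beta\}.$$
This is Thompson's distance \cite{T} between the two matrices.

\begin{pro}
Let $\beta,\gamma\in\mathcal B^\circ,$ $\rho(\beta,\gamma)\le r$ and $c\in C.$ Let $\lambda,\lambda'\ge0$ satisfy $(1+\lambda)(1+\lambda')=\cosh^2(r/2),$ and put
$$\Phi(x,y)=\|x-y\|^2+\lambda\|x-c\|^2+\lambda'\|y-c\|^2.$$
Then $\Phi(Q_\beta x,Q_\gamma y)\le\Phi(x,y)$ for all $x,y\in H.$
\end{pro}

\begin{proof}
The matrix $Z_\beta$ defines a symmetric bilinear form on $H^N,$
$$[u,v]_\beta=\sum_{i=1}^N\frac2{\beta_i}\langle u_i,v_i\rangle-\Bigl\langle\sum_{i=1}^Nu_i,\sum_{i=1}^Nv_i\Bigr\rangle .$$
Set $u_i=\beta_i(x-P_ix)$ and $v_i=\gamma_i(y-P_iy),$ so that $Q_\beta x=x-\sum u_i$ and $Q_\gamma y=y-\sum v_i.$ We have $\langle u_i,P_ix-z\rangle\ge0$ for every $z\in C_i.$ The choices $z=c$ and $z=P_iy$ give
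$$\langle u_i,x-c\rangle\ge\frac{\|u_i\|^2}{\beta_i},\qquad
\langle u_i,x-y\rangle\ge\Bigl\langle u_i,\frac{u_i}{\beta_i}-\frac{v_i}{\gamma_i}\Bigr\rangle .$$
The same holds with $(x,u,\beta)$ and $(y,v,\gamma)$ interchanged. Expanding the squares we get
\begin{align}
\|Q_\beta x-c\|^2&\le\|x-c\|^2-[u,u]_\beta,\label{e1}\\
\|Q_\gamma y-c\|^2&\le\|y-c\|^2-[v,v]_\gamma,\label{e2}\\
\|Q_\beta x-Q_\gamma y\|^2&\le\|x-y\|^2-[u-v,u]_\beta+[u-v,v]_\gamma.\label{e3}
\end{align}
Hence the increment of $\Phi$ is at most
$$[u,v]_\beta+[u,v]_\gamma-(1+\lambda)[u,u]_\beta-(1+\lambda')[v,v]_\gamma .$$
A linear change of variables in $\mathbb R^N$ turns $Z_\beta$ into the identity and $Z_\gamma$ into a diagonal matrix with entries $k_j\in[e^{-r},e^r].$ After the same change in $H^N$ the last expression becomes
$$\sum_{j=1}^N\Bigl((1+k_j)\langle u_j',v_j'\rangle-(1+\lambda)\|u_j'\|^2-(1+\lambda')k_j\|v_j'\|^2\Bigr).$$
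Every term is nonpositive, since $1+k_j\le2\sqrt{k_j}\,\cosh(r/2).$
\end{proof}

\noindent{\bf Remark.} If the sets $C_i$ are linear subspaces, then (\ref{e1})--(\ref{e3}) are equalities.

\begin{thm}
Let $\beta^{(n)},\gamma^{(n)}\in\mathcal B^\circ$ satisfy $\rho(\beta^{(n)},\gamma^{(n)})\le r$ for all $n.$ In any environment, let $x^{(n)}$ and $y^{(n)}$ be orbits of these two sequences with $x^{(m)}=y^{(m)}.$ Then for $n\ge m$ and $c\in F$
\begin{align}
\|x^{(n)}-y^{(n)}\|^2&\le\sinh^2(r/2)\bigl(\|x^{(m)}-c\|^2-\|x^{(n)}-c\|^2\bigr),\label{sinh}\\
\|x^{(n)}-y^{(n)}\|&\le2\tanh(r/4)\,d(x^{(m)},F).\label{tanh}
\end{align}
\end{thm}

\begin{proof}
Applying $T_n$ to both variables does not increase $\Phi.$ Thus, by Proposition 1,
$$\Phi(x^{(n)},y^{(n)})\le(\lambda+\lambda')\|x^{(m)}-c\|^2.$$
For $\lambda=\sinh^2(r/2)$ and $\lambda'=0$ this is (\ref{sinh}). For $\lambda=\lambda'=\cosh(r/2)-1$ we have $\Phi(x,y)\ge(1+\lambda/2)\|x-y\|^2.$ Since $4\lambda/(2+\lambda)=4\tanh^2(r/4),$ minimizing over $c\in F$ gives (\ref{tanh}).
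\end{proof}

We show in Section 4 that the constant in (\ref{tanh}) is optimal for every pair $\beta,\gamma.$ The next lemma estimates $\rho$ in terms of the coordinates.

\begin{lem}
Let $\beta,\gamma\in\mathcal B^\circ$ and $\eta\ge0.$ If $h_i\le\eta^2\mu_i$ for $0\le i\le N,$ then $\rho(\beta,\gamma)\le6\log(1+\eta\sqrt N).$
\end{lem}

\begin{proof}
The assumption implies
$$\gamma_i\le(1+\eta)^2\beta_i,\qquad \beta_0\le(1+\eta)^2\gamma_0,\qquad
|\gamma_i-\beta_i|\le\eta(2+\eta)\sqrt{\beta_0\beta_i}.$$
For $t\in\mathbb R^N$ let $|t|_\beta^2=\sum\beta_it_i^2+\beta_0^{-1}(\sum\beta_it_i)^2$ be the quadratic form of the matrix (\ref{inv}). Then
\begin{align*}
|t|_\gamma&\le(1+\eta)\Bigl(\sum\beta_it_i^2+\beta_0^{-1}\bigl(\sum\gamma_it_i\bigr)^2\Bigr)^{1/2}\\
&\le(1+\eta)\Bigl(|t|_\beta+\eta(2+\eta)\sum\sqrt{\beta_i}\,|t_i|\Bigr)\le(1+\eta\sqrt N)^3|t|_\beta .
\end{align*}
The roles of $\beta$ and $\gamma$ are symmetric, and inversion reverses the order of positive definite matrices. The lemma follows.
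\end{proof}

To reach the boundary of $\mathcal B$ we use, for $\varepsilon>0,$ the points $\widetilde\beta,\widetilde\gamma\in\mathcal B^\circ$ given by
\begin{equation}\label{reg}
\widetilde\beta_i=\sigma(\beta_i+\varepsilon),\quad \widetilde\gamma_i=\sigma(\gamma_i+\varepsilon),\quad
\sigma=\frac2{2+(N+1)\varepsilon},
\end{equation}
for $0\le i\le N.$ Each coordinate moves by at most $(N+2)\varepsilon,$ and the new pair satisfies
\begin{equation}\label{reg2}
\widetilde h_i\le\sigma h_i,\qquad \widetilde\mu_i=\sigma(\mu_i+\varepsilon).
\end{equation}

\begin{cor}
Let $\beta^{(n)},\gamma^{(n)}\in\mathcal B$ satisfy $h_i^{(n)}\le\eta^2m_i^{(n)}$ for all $n$ and $0\le i\le N.$ Then their orbits starting from the same point $x^{(0)}$ satisfy
$$\sup_n\|x^{(n)}-y^{(n)}\|\le3\sqrt{2N}\,\eta\,d(x^{(0)},F).$$
\end{cor}

\begin{proof}
By (\ref{reg2}) the pairs (\ref{reg}) satisfy $\widetilde h_i\le2\eta^2\widetilde\mu_i.$ Apply Lemma 1 and (\ref{tanh}), and let $\varepsilon\to0$ with $n$ fixed.
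\end{proof}

Consider two processes $x^{(n)}=S_n(x^{(n-1)})$ and $y^{(n)}=S_n'(y^{(n-1)}),$ where $S_n,S_n'$ are nonexpansive and the starting times are arbitrary. We say that the first is {\em shadowed} by the second if for each orbit $x^{(n)}$ and each $\varepsilon>0$ there is an orbit $y^{(n)}$ with $\limsup_n\|x^{(n)}-y^{(n)}\|\le\varepsilon.$ This relation is transitive. The next lemma is the standard argument with almost-orbits (see \cite{MK,AP}).

\begin{lem}
{\rm(a)} Assume that the first process is shadowed by the second. If all orbits of the second converge in norm (weakly) to points of $F,$ then so do all orbits of the first.

{\rm(b)} The first process is shadowed by the second if each of its orbits satisfies $\sum_n\|S_n'(x^{(n-1)})-x^{(n)}\|<\infty.$
\end{lem}

\begin{proof}
(a) Let $c_\varepsilon\in F$ be the limit of the orbit chosen for $x^{(n)}$ and $\varepsilon.$ Then $\|c_\varepsilon-c_\delta\|\le\varepsilon+\delta.$ So $c_\varepsilon$ tends in norm to some $c\in F$ as $\varepsilon\to0,$ and $x^{(n)}$ tends to $c$ in norm (weakly).

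(b) If $y^{(m)}=x^{(m)},$ then by induction
\begin{equation}\label{tel}
\|x^{(n)}-y^{(n)}\|\le\sum_{k=m+1}^n\|S_k'(x^{(k-1)})-x^{(k)}\|.
\end{equation}
It remains to take $m$ large.
\end{proof}

Since $\|Q_\beta x-Q_\gamma x\|\le d(x,F)\sum_{i=1}^N|\beta_i-\gamma_i|,$ two sequences with summable difference shadow each other in every environment. This is the content of \cite[Proposition 2]{S}.

\section{Main result}

We write $t_+=\max\{t,0\}.$

\begin{thm}
For any two sequences $\beta^{(n)},\gamma^{(n)}\in\mathcal B$ the following conditions are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $K\ge0$ such that
$$\sum_{n=1}^\infty\sum_{i=0}^N\bigl(h_i^{(n)}-Km_i^{(n)}\bigr)_+<\infty .$$
\item[(ii)] After summable changes of both sequences, they lie in $\mathcal B^\circ$ and $\sup_n\rho(\beta^{(n)},\gamma^{(n)})<\infty.$
\item[(iii)] In every environment the process defined by $\beta^{(n)}$ is shadowed by the one defined by $\gamma^{(n)}.$
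\item[(iv)] The sequence $\beta^{(n)}$ is successful in every environment in which $\gamma^{(n)}$ is.
\item[(v)] Condition {\rm(iv)} holds for the following environments: $H=\mathbb R^3,$ the sets $C_1,\ldots,C_{N+4}$ are closed convex cones with intersection $F=\{0\},$ and each $T_n$ is a finite product of operators $P_i$ and $R_i$ with $N<i\le N+4.$
\end{enumerate}
\end{thm}

\noindent{\bf Remark.} Condition (i) says that
$$\sqrt{\beta_i^{(n)}}-\sqrt{\gamma_i^{(n)}}=O\Bigl(\sqrt{m_i^{(n)}}\Bigr)+\text{a square summable sequence}$$
for $0\le i\le N.$ As $h_i\le|\beta_i-\gamma_i|,$ already the case $K=0$ contains \cite[Proposition 2]{S}. By (iii), weak convergence is preserved as well. Since (i) is symmetric in the two sequences, so is (iv): a perturbation which is always harmless can also always be undone.

The summability assumption of \cite{S} is not affected by adding new sets with zero coefficients, nor by inserting the same steps into both sequences. By (v), any sufficient condition with these two properties implies (i). Some requirement of this kind is needed for the converse. Indeed, for $T_n=I$ one can insert zero terms into just one of two equal sequences, which is harmless but usually violates (i).

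\begin{proof}
(i)$\Rightarrow$(ii). Apply (\ref{reg}) to the $n$th pair with
$$\varepsilon_n=2^{-n}+\sum_{i=0}^N\bigl(h_i^{(n)}-Km_i^{(n)}\bigr)_+ .$$
The changes are summable. We have $h_i^{(n)}\le2K\mu_i^{(n)}+\varepsilon_n,$ so (\ref{reg2}) gives $\widetilde h_i^{(n)}\le(2K+1)\widetilde\mu_i^{(n)}.$ Now use Lemma 1.

(ii)$\Rightarrow$(iii). By transitivity we may disregard the summable changes. For any orbit $x^{(n)}$ the sequence $\|x^{(n)}-c\|$ converges. Hence the right hand side of (\ref{sinh}) tends to zero as $m\to\infty,$ uniformly in $n\ge m.$

(iii)$\Rightarrow$(iv) follows from Lemma 2, and (iv)$\Rightarrow$(v) is obvious.

It remains to prove (v)$\Rightarrow$(i). If (i) fails, we will make the orbits of the two sequences turn away from each other at almost no loss of norm. Whenever the angle between them gets large we will project both onto the ray through the first one.

By a {\em frame} we mean a real linear isometry $J:\mathbb C\to H.$ Fix an index $j\in\{0,\ldots,N\}$ and put $p_n=\beta_j^{(n)}/2$ and $q_n=\gamma_j^{(n)}/2.$ We say that step $n$ {\em admits the angle} $\theta$ if for all nonzero $z,w\in\mathbb C$ with $|\arg(z/w)|\le\pi/4$ there are frames $J,J'$ such that
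\begin{equation}\label{adm}
\begin{split}
Q_{\beta^{(n)}}(Jz)&=J'\bigl((1-p_n+p_ne^{\ii\theta})z\bigr),\\
Q_{\gamma^{(n)}}(Jw)&=J'\bigl((1-q_n+q_ne^{\ii\theta})w\bigr).
\end{split}
\end{equation}
Let $\Theta=\{4^{-k-2}\ |\ k=0,1,2,\ldots\}.$

\begin{lem}
Let $\dim H\ge3$ and let the mappings $R_i$ be positively homogeneous. Assume that every step admits the angle $0.$ Assume also that the steps of a set $A$ with $\sum_{n\in A}h_j^{(n)}=\infty$ admit all angles in $\Theta.$ Then the mappings $T_n$ can be chosen so that all orbits of $\gamma^{(n)}$ tend to $0,$ while an orbit of $\beta^{(n)}$ satisfies $\|x^{(0)}\|=1$ and $\|x^{(n)}\|\ge1/2$ for all $n.$

Each $T_n$ is of the form $U$ or $UP_L,$ where $L$ is a ray issuing from $0$ and $U$ is an orthogonal operator. For $H=\mathbb R^3$ we can take $U\in SO(3).$
\end{lem}

\begin{proof}
Passing to a subset of $A$ we may assume that $p_n-q_n$ is nonzero and of constant sign on $A.$ For $n\in A$ let
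$$d_n=\frac{(p_n-q_n)^2}{p_n+q_n},\qquad s_n=1+\sum_{k\in A,\,k\le n}d_k,\qquad t_n=\frac{|p_n-q_n|}{(p_n+q_n)s_n}.$$
Since $d_n\ge h_j^{(n)}/2,$ the series $\sum d_n$ diverges. Hence $\sum d_n/s_n=\infty$ by the Abel--Dini theorem, while $\sum d_n/s_n^2\le1.$ As $0<t_n\le1,$ there is $\theta_n\in\Theta$ with $t_n/64<\theta_n\le t_n/16.$ Put $\theta_n=0$ for $n\notin A.$ Then
\begin{equation}\label{theta}
\sum_n|p_n-q_n|\,\theta_n=\infty,\qquad\sum_n(p_n+q_n)\,\theta_n^2\le\frac1{256}.
\end{equation}
Let $a_n=1-p_n+p_ne^{\ii\theta_n}$ and $b_n=1-q_n+q_ne^{\ii\theta_n}.$ These numbers are nonzero, have modulus at most $1$ and argument in $[0,1/16].$ Moreover
$$|a_n|^2\ge1-p_n\theta_n^2,\qquad \arg\frac{a_n}{b_n}=(p_n-q_n)\theta_n+O\bigl((p_n+q_n)\theta_n^2\bigr).$$
By (\ref{theta}) we get $\prod|a_n|\ge1/2$ and $\sum\arg(a_n/b_n)=\pm\infty.$

Define $z_n,w_n\in\mathbb C$ recursively, starting with $z_0=w_0=1.$ Call $n$ a {\em reset} if $|\arg(z_{n-1}/w_{n-1})|>\pi/4.$ In this case let $w_{n-1}'$ be the projection of $w_{n-1}$ onto the ray through $z_{n-1}.$ Otherwise let $w_{n-1}'=w_{n-1}.$ Put
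$$z_n=a_nz_{n-1},\qquad w_n=b_nw_{n-1}'.$$
We always have $|\arg(z_n/w_n)|\le\pi/4+1/16<\pi/2,$ so $w_n$ never vanishes. There are infinitely many resets, since otherwise the partial sums of $\sum\arg(a_n/b_n)$ would be bounded. Each reset multiplies $|w_n|$ by at most $\cos(\pi/4).$ Thus $w_n\to0,$ whereas $|z_n|\ge1/2.$

Let $J_n,J_n'$ be frames satisfying (\ref{adm}) for $\theta_n,$ $z_{n-1}$ and $w_{n-1}',$ and let $J_0'$ be any frame. Choose an orthogonal operator $U_n$ with $U_nJ_{n-1}'=J_n.$ In $\mathbb R^3$ it can be taken to be a rotation. If $n$ is a reset, let $T_n=U_nP_{L_n},$ where $L_n$ is the ray through $J_{n-1}'z_{n-1}.$ Otherwise let $T_n=U_n.$ By (\ref{adm}), $x^{(n)}=J_n'z_n$ is an orbit of $\beta^{(n)}$ and $y^{(n)}=J_n'w_n$ is an orbit of $\gamma^{(n)}.$

Any other orbit of $\gamma^{(n)}$ is sent into $L_n$ at its first reset $n.$ By positive homogeneity it is from then on a fixed nonnegative multiple of $y^{(n)}.$ Hence it tends to $0.$
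\end{proof}

We return to Theorem 2 and assume that (i) fails. Since $\mu_i\le m_i,$ there is an index $j$ such that $\sum_n(h_j^{(n)}-K\mu_j^{(n)})_+=\infty$ for every $K.$ As $h_j^{(n)}\le2,$ we can find disjoint finite sets $A_1,A_2,\ldots$ such that $h_j^{(n)}>2^k\mu_j^{(n)}$ on $A_k$ and $1\le\sum_{n\in A_k}h_j^{(n)}\le3.$ Their union $A$ satisfies
\begin{equation}\label{A}
\sum_{n\in A}h_j^{(n)}=\infty
\end{equation}
and $\sum_{n\in A}\mu_j^{(n)}<\infty.$ Split $A$ into four parts according to which number attains the minimum defining $\mu_j^{(n)},$ and keep a part satisfying (\ref{A}). Then one of the sequences $\beta_j^{(n)},\gamma_j^{(n)},\beta_0^{(n)},\gamma_0^{(n)}$ is summable over $A.$ If exactly one of the last two is summable, then (\ref{A}) holds for the index $0,$ and we replace $j$ by $0.$ So we have (\ref{A}) and one of the following cases.
\begin{enumerate}
\item[(a)] One of the sequences $\beta_j^{(n)},\gamma_j^{(n)}$ is summable over $A.$
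\item[(b)] $j\ge1,$ and both $\beta_0^{(n)}$ and $\gamma_0^{(n)}$ are summable over $A.$
\end{enumerate}
For $n\in A$ we replace these summable coordinates by zero and add their values to another coordinate. After removing finitely many elements from $A$ we may assume that the total change of the coefficients is less than $1/8.$ The square roots change by square summable sequences, so (\ref{A}) still holds. We now construct cones in $H=\mathbb C\times\mathbb R$ for which the modified sequences satisfy the assumptions of Lemma 3.

{\em Case} (a). Let $D$ be the plane $\mathbb R\times\mathbb R$ and let $R(\zeta,t)=(\bar\zeta,t)$ be the reflection in $D.$ If $j\ge1,$ take $C_j=D$ and $C_i=H$ for $i\ne j.$ If $j=0,$ take $C_i=D$ for all $i.$ Then
$$Q_{\beta^{(n)}}=(1-p_n)I+p_nR\quad\text{or}\quad Q_{\beta^{(n)}}=R\bigl((1-p_n)I+p_nR\bigr),$$
respectively, and similarly for $\gamma^{(n)}$ and $q_n.$ A frame $J=J'$ with range $D$ shows that every step admits the angle $0.$

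Suppose that $q_n=0$ on $A.$ Given $z$ and $\theta,$ let $J\zeta=(e^{\ii\varphi}\zeta,0),$ where $\varphi$ is chosen so that $\arg(e^{\ii\varphi}z)=-\theta/2.$ Then $RJz=J(e^{\ii\theta}z).$ Thus (\ref{adm}) holds for $n\in A,$ with $J'=J$ if $j\ge1$ and with $J'=RJ$ if $j=0.$ If instead $p_n=0$ on $A,$ we choose $\varphi$ using $w$ in place of $z.$

{\em Case} (b). For $k\ge0$ put $\omega_k=\exp(\ii2^{-k}),$ $\delta_k=4^{-k-2}$ and $\tau_k=\tan(\pi/4-\delta_k/2).$ Then $1-\delta_k\le\tau_k<1.$ Consider the cones
\begin{align*}
D&=\{(\zeta,t)\ |\ |\zeta|\le t\},\\
D'&=\{(\zeta,t)\in D\ |\ \operatorname{Re}(\zeta\bar\omega_k)\le\tau_kt\ \text{for all }k\ge0\}.
\end{align*}
Take $C_j=D'$ and $C_i=D$ for $i\ne j.$ All these sets contain the circular cone $|\zeta|\le\tau_0t,$ whose half-aperture $\pi/4-1/32$ exceeds $\pi/8.$ So there is a frame which maps both $z$ and $w$ into $C,$ and every step admits the angle $0.$

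The point $(\tau_k\omega_k,1)$ belongs to $D',$ because for $l\ne k$
$$\tau_k\cos(2^{-k}-2^{-l})\le\cos(2^{-l-1})\le1-4^{-l-2}\le\tau_l.$$
Fix $k$ and let $E$ be the frame given by $E(e^{\ii\psi})=(\omega_k\sin\psi,\cos\psi).$ Let $\pi/4\le\psi\le\pi/2.$ The projection of $E(e^{\ii\psi})$ onto the half-space $\operatorname{Re}(\zeta\bar\omega_k)\le\tau_kt$ is a positive multiple of $(\tau_k\omega_k,1).$ It lies in $D',$ and therefore it is the projection onto $D'.$ Likewise the projection onto $D$ is the orthogonal projection onto the line through $(\omega_k,1).$ Hence the reflections of $E(e^{\ii\psi})$ in $D$ and in $D'$ are
$$E(e^{\ii(\pi/2-\psi)})\quad\text{and}\quad E(e^{\ii(\pi/2-\psi-\delta_k)}).$$
Put $E'\zeta=E(\ii\bar\zeta).$ For $n\in A$ we have $\beta_0^{(n)}=0,$ so (\ref{Q}) gives
$$Q_{\beta^{(n)}}(E\zeta)=E'\bigl((1-p_n+p_ne^{\ii\delta_k})\zeta\bigr),\qquad \pi/4\le\arg\zeta\le\pi/2.$$
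The same holds for $\gamma^{(n)}$ and $q_n.$ Composing $E$ and $E'$ with a rotation of $\mathbb C$ which takes $z$ and $w$ into this sector, we obtain (\ref{adm}) with $\theta=\delta_k.$

In both cases Lemma 3 provides mappings $T_n.$ It remains to approximate them by products of the required form. Let $C_{N+1}$ be a plane through $0,$ spanned by two perpendicular lines. Let $C_{N+2}$ and $C_{N+3}$ be obtained by turning it through the angle $1$ about each of these lines. The three planes meet only at $0.$ Products of reflections in them include the rotations through the angle $2$ about both lines, and these generate a dense subgroup of $SO(3).$ Let $C_{N+4}$ be a ray issuing from $0.$ For every ray $L$ we have $P_L=VP_{N+4}V^{-1}$ with some $V\in SO(3).$ Hence there are finite products $T_n'$ of $R_{N+1},R_{N+2},R_{N+3}$ and $P_{N+4}$ such that
$$\|T_n'x-T_nx\|\le2^{-n-3}\|x\|,\qquad x\in\mathbb R^3.$$
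Replace $T_n$ by $T_n'$ and restore the original coefficients. By Lemma 2 all orbits of $\gamma^{(n)}$ still tend to $0.$ By (\ref{tel}) the orbit of $\beta^{(n)}$ starting from $x^{(0)}$ moves by at most $1/8+1/8,$ so its norm never drops below $1/4.$ Thus (v) fails.
\end{proof}

In the following examples the formulas are meant for large $n.$

\medskip
\noindent{\bf Example.} The scheme $\beta_1^{(n)}=1/n,$ $\beta_2^{(n)}=2-2/n$ appears in \cite{S}. Let
$$\gamma_1^{(n)}=\frac{a_n}n,\qquad\gamma_2^{(n)}=2-\frac{a_n+b_n}n,$$
where $a_n$ and $b_n$ are arbitrary sequences lying between two positive constants. Then all $m_i^{(n)}$ are of exact order $1/n$ and $h_i^{(n)}=O(1/n).$ So the two schemes can be exchanged in every environment, although their difference is in general not summable.

\medskip
\noindent{\bf Example.} For $a,b>0$ let
$$\beta_1^{(n)}=\beta_2^{(n)}=1-n^{-a},\qquad\gamma_1^{(n)}=\beta_1^{(n)}+n^{-b},\qquad\gamma_2^{(n)}=\beta_2^{(n)}-n^{-b}.$$
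Here $h_0^{(n)}=0,$ while $h_1^{(n)},h_2^{(n)}$ are of order $n^{-2b}$ and $m_1^{(n)},m_2^{(n)}$ are of order $n^{-a}.$ Thus (i) holds exactly when $b>1/2$ or $b\ge a/2,$ whereas summability requires $b>1.$ For $a=1$ and $b=1/4$ all three ratios $\gamma_i^{(n)}/\beta_i^{(n)}$ tend to $1,$ and yet the perturbation can destroy convergence.

\section{The best constant}

The distance $\rho(\beta,\gamma)$ determines exactly the largest deviation which can result from using $\gamma$ in place of $\beta.$

\begin{thm}
Let $\beta,\gamma\in\mathcal B^\circ,$ and let $x^{(n)},y^{(n)}$ denote the orbits of the constant sequences $\beta$ and $\gamma$ starting from the same point $x^{(0)}\notin F.$ Then
$$\sup\frac{\|x^{(n)}-y^{(n)}\|}{d(x^{(0)},F)}=2\tanh\frac{\rho(\beta,\gamma)}4,$$
where the supremum is taken over all environments, starting points and $n.$ It does not change if $H$ is required to be finite dimensional, the sets $C_i$ to be subspaces and the mappings $T_n$ to be orthogonal.
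\end{thm}

\begin{proof}
In view of (\ref{tanh}) we need only the lower estimate, for $\beta\ne\gamma.$ Put $r=\rho(\beta,\gamma)$ and $\kappa=\cosh(r/2)>1.$ For one of the numbers $k=e^{\pm r}$ there is $\xi\in\mathbb R^N$ with $Z_\gamma\xi=kZ_\beta\xi$ and $\xi^TZ_\beta\xi=1.$ Then $\eta=\xi/\sqrt k$ satisfies
$$\eta^TZ_\gamma\eta=1,\qquad\xi^T(Z_\beta+Z_\gamma)\eta=2\kappa.$$

We first work in $\mathbb R^3$ and allow the subspaces to change from step to step. Let $x,y$ be linearly independent, with Gram matrix $G,$ and let $e$ be a unit vector orthogonal to both. Choose $f_i$ in their span so that $\langle f_i,x\rangle=\xi_i/\beta_i$ and $\langle f_i,y\rangle=\eta_i/\gamma_i,$ and let $C_i=(e+\varepsilon f_i)^\perp.$ In the notation of Proposition 1,
$$u_i=\varepsilon\xi_ie+O(\varepsilon^2),\qquad v_i=\varepsilon\eta_ie+O(\varepsilon^2).$$
Since (\ref{e1})--(\ref{e3}) are equalities, the Gram matrix of $Q_\beta x,Q_\gamma y$ is
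\begin{equation}\label{gram}
G-\varepsilon^2M+O(\varepsilon^3),\qquad M=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.
\end{equation}
The error term is uniform on compact sets of positive definite matrices $G.$

Start from a unit vector $x^{(0)}=y^{(0)},$ so that all entries of the Gram matrix $G_0$ equal $1.$ Fix $0<t<2/(\kappa+1).$ The matrix $G_0-tM$ has positive eigenvalues $2-t(\kappa+1)$ and $t(\kappa-1).$ For the first step choose $j\ge1$ with $\beta_j\ne\gamma_j.$ Let $C_j$ be a plane making a small positive angle with $x^{(0)},$ and let the other sets be $\mathbb R^3.$ Then $x^{(1)},y^{(1)}$ are linearly independent, and their Gram matrix $G_1$ is as close to $G_0$ as we wish. In particular we may assume that $G_1-tM$ is positive definite, and then so is the whole segment joining it to $G_1.$

For small $\varepsilon,$ performing $\lfloor t/\varepsilon^2\rfloor$ steps of the type (\ref{gram}) keeps the Gram matrix within $O(\varepsilon)$ of this segment and ends at $G_1-tM+O(\varepsilon).$ Therefore, after a finite number $n$ of steps, $\|x^{(n)}-y^{(n)}\|^2$ can be made arbitrarily close to $2t(\kappa-1).$ As $t\to2/(\kappa+1),$ this tends to $4(\kappa-1)/(\kappa+1)=4\tanh^2(r/4).$

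To obtain fixed subspaces, let $H$ be the direct sum of $n$ copies of $\mathbb R^3,$ one for each step, and let $C_i$ be the direct sum of the subspaces used for the index $i.$ Let $F=\{0\},$ let every $T_l$ be the cyclic shift of the summands, and place $x^{(0)}$ in the last summand.
\end{proof}

\section{Firmly nonexpansive mappings}

It is observed in \cite{S} that the results of that paper extend to firmly nonexpansive mappings. This is not so for Theorem 2. Call an environment {\em generalized} if the $P_i$ are arbitrary firmly nonexpansive mappings fixing the points of $F.$ Equivalently, $R_1,\ldots,R_N$ in (\ref{Q}) are arbitrary nonexpansive mappings fixing these points. Then the constant $K$ must be zero.

\begin{thm}
The sequence $\beta^{(n)}$ is successful in every generalized environment in which $\gamma^{(n)}$ is, if and only if
\begin{equation}\label{kak}
\sum_{n=1}^\infty\sum_{i=0}^N\Bigl(\sqrt{\beta_i^{(n)}}-\sqrt{\gamma_i^{(n)}}\Bigr)^2<\infty .
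\end{equation}
\end{thm}

\begin{proof}
Fix $c\in F.$ Put $h=\sum_{i=0}^Nh_i$ and $V=\frac12\sum_{i=0}^N\beta_i\|R_ix-Q_\beta x\|^2.$ By (\ref{Q}),
\begin{equation}\label{V}
\|Q_\beta x-c\|^2=\frac12\sum_{i=0}^N\beta_i\|R_ix-c\|^2-V\le\|x-c\|^2-V.
\end{equation}
Next, we have $|\gamma_i-\beta_i|\le2\sqrt{\beta_ih_i}+h_i$ and
$$Q_\gamma x-Q_\beta x=\frac12\sum_{i=0}^N(\gamma_i-\beta_i)(R_ix-Q_\beta x).$$
By the Cauchy--Schwarz inequality,
$$\|Q_\gamma x-Q_\beta x\|\le\sqrt{2hV}+h\|x-c\|\le V+h\bigl(1+\|x-c\|\bigr).$$
Apply this at the points $x=T_n(x^{(n-1)}),$ where $x^{(n)}$ is an orbit of $\beta^{(n)}.$ The values of $V$ are summable by (\ref{V}). So if (\ref{kak}) holds, Lemma 2 gives the conclusion.

Conversely, assume that $\sum_nh_j^{(n)}=\infty$ for some $j.$ Let $H$ be the complex space $\ell^2(\Theta\cup\{0\}),$ regarded as a real Hilbert space. Let $W$ multiply the coordinate labelled $\theta$ by $e^{\ii\theta}.$ If $j\ge1,$ take $R_j=W$ and $R_i=I$ for $i\ne j.$ If $j=0,$ take $R_1=\ldots=R_N=W^{-1}.$ Let $J$ be the embedding of $\mathbb C$ as the coordinate labelled $\theta.$ Then (\ref{adm}) holds for all $n,z,w,$ with $J'=J$ if $j\ge1$ and with $J'=W^{-1}J$ if $j=0.$ The proof of Lemma 3 uses only (\ref{adm}) and the positive homogeneity of the $R_i.$ Hence it yields a generalized environment with $F=\{0\}$ in which $\gamma^{(n)}$ is successful and $\beta^{(n)}$ is not.
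\end{proof}

\noindent{\bf Example.} Let $N=2,$ $\beta^{(n)}=(\frac12,\frac12)$ and $\gamma^{(n)}=(\frac12+\varepsilon_n,\frac12-\varepsilon_n),$ where $|\varepsilon_n|\le1/4.$ The perturbation theorem of \cite{S} applies when $\sum|\varepsilon_n|<\infty.$ For firmly nonexpansive mappings the exact condition is $\sum\varepsilon_n^2<\infty.$ For projections no condition on $\varepsilon_n$ is needed.

\end{document}
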